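\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newcommand\R{\mathbb{R}}
\newcommand\sca[2]{\langle #1, #2 \rangle}

\title{\LARGE \bf Structure of optimal control for planetary landing with aerodynamic drag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimum-fuel landing of a rocket in three dimensions, with free final time, quadratic drag and no state constraint. In vacuum, the optimal throttle is known to be Max-Min-Max or Max-Singular-Max. We first prove that the Max-Min-Max form persists, for drag of any strength and any density that does not increase with altitude, along optimal descents that obey explicit bounds on speed, inclination and angle of attack and do not saturate the pointing constraint. We then solve the problem to leading order in the limit of a dense atmosphere, for a freely pointed, fully throttleable engine of thrust-to-weight ratio above two. The vehicle flies at its terminal speed, the consumption is given by an explicit Finsler length, and on open sets of initial states almost all the fuel is burnt on singular arcs. Finally, for a uniform atmosphere, a fully throttleable engine of small mass flow and a pointing half-angle slightly below $90^\circ$, we find open sets of initial states from which every optimal control has more than any prescribed number of burns.
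\end{abstract}

\section{Introduction}

Guidance methods for powered descent often rely on knowing the form of the optimal throttle in advance, since only a few switching times then remain to be computed \cite{Lu,Li}. The theorems that justify this were mostly proved for flight without drag. A reusable launcher, however, lands through air whose resistance can exceed its weight. We consider the standard model of this situation, written in a frame $(e_x,e_y,e_z)$ with $e_z$ pointing upward:
\begin{equation}\label{eq:dyn}
\begin{cases}
\dot r=v,\\[1mm]
\dot v=\dfrac{T}{m}u-g-\dfrac{K(z)}{m}\|v\|v,\\[2mm]
\dot m=-q\|u\|.
\end{cases}
\end{equation}
Here $r=(x,y,z)$, $v$ and $m$ are the position, velocity and mass, $g=g_0e_z$ is the gravity, $T$ and $q$ are the nominal thrust and mass flow, and $K(z)\ge0$ is proportional to the air density. The control $u$ has norm in $[u_{min},u_{max}]$ and makes an angle at most $\theta$ with $e_z$. The vehicle must be brought to rest at the origin with the least fuel, the final time being free (Problem~\ref{pb} below).

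For $K=0$, the study of the throttle goes back to Leitmann \cite{Leitmann} and Meditch \cite{Meditch}, and the Max-Min-Max form also appears in the solutions computed by convexification \cite{AP,ACB}. Leparoux, H\'eriss\'e and Jean \cite{LHJ} established the Max-Min-Max or Max-Singular-Max form under pointing and glide-slope constraints, and showed that singular arcs are nongeneric in the case of an altitude constraint. They also treated an atmosphere acting as a constant pressure along the thrust axis, and suggested that the structure is largely independent of the formulation. For atmospheric flight, soft landing with drag was studied early on in \cite{Bejczy}, and M\'enou, Bourgeois and Petit \cite{MBP} proved a Min-Max form for purely vertical motion. In three dimensions, Bonnans, Martinon and Tr\'elat \cite{BMT} derived the extremal equations with drag and found singular arcs numerically in an ascent problem. The landing problem for \eqref{eq:dyn} is now solved numerically \cite{Newton}, but we know of no theorem on the sequence of its arcs.

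We ask how much of the rigidity found in \cite{LHJ} survives drag, and give the answer in three regimes. In the first one, that of a steep descent, it survives however strong the drag is.

\begin{theorem}\label{th:steep}
Assume that $\theta>\pi/4$ and that $K$ is nonincreasing. Consider an optimal trajectory with $v\ne0$ on $(0,t_f)$. Suppose that, at almost every time when $u\ne0$, both $u$ and $-v$ make an angle at most $\pi/4$ with $e_z$, and
\begin{equation}\label{eq:corridor}
\alpha\le\frac{\pi}{6},\qquad T\|u\|\sin^2\alpha\le\frac{mg_0}{3},\qquad q\|v\|\le\frac T4,
\end{equation}
where $\alpha$ is the angle between $u$ and $-v$. Then the control is Max-Min-Max: there are $0\le t_1\le t_2\le t_f$ such that, almost everywhere, $\|u\|=u_{min}$ on $[t_1,t_2]$ and $\|u\|=u_{max}$ outside.
\end{theorem}

The second regime is that of a dense atmosphere. The flight is long compared with the distance over which drag relaxes the velocity, and the mass and the density change little over that distance. We express this by the scaling
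\begin{equation}\label{eq:scaling}
K(z)=\rho(\varepsilon z),\qquad q=\varepsilon q_1,\qquad r_0=R_0/\varepsilon,\qquad\varepsilon\to0,
\end{equation}
where $q_1>0$ and $\rho$ is a positive $C^1$ function with $\rho$, $1/\rho$ and $\rho'$ bounded. Let $U=\sqrt{mg_0/K(z)}$ be the terminal speed. We define
\[
F(\xi)=\big\|\xi+\|\xi\|e_z\big\|,\qquad L(R_0)=\inf\int_0^1\sqrt{\rho(Z(s))}\,F(R'(s))\,ds,
\]
the infimum being taken over Lipschitz paths $R=(X,Y,Z)$ from $R_0$ to $0$. The initial and empty masses are denoted by $m_0$ and $m_e$.

\begin{theorem}\label{th:dense}
Assume \eqref{eq:scaling}, $u_{min}=0$, $Tu_{max}>2m_0g_0$, and no pointing constraint $(\theta=\pi)$. Let $(R_0,v_0)$ range over a compact set on which $Z_0>0$, $(X_0,Y_0)\neq0$ and
\[
\sqrt{m_*}:=\sqrt{m_0}-\frac{q_1\sqrt{g_0}}{2T}\,L(R_0)>\sqrt{m_e}.
\]
Then optimal controls exist for small $\varepsilon$, and the following holds for all of them, uniformly as $\varepsilon\to0$.
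\begin{enumerate}
\item The final mass tends to $m_*$.
\item The vehicle flies at terminal speed, and the thrust bisects the angle between the velocity and the upward vertical:
\[
\frac1{t_f}\int_0^{t_f}\left(\big|\|v\|-U\big|+\left\|\frac Tm u-g_0\Big(e_z+\frac{v}{\|v\|}\Big)\right\|\right)dt\longrightarrow0 .
\]
The share of the fuel burnt on singular arcs with $0<\|u\|<u_{max}$ tends to $1$.
\item If also $\rho(0)>2\rho(Z_0)$ on the compact set, then for small $\varepsilon$ the control is neither Max-Min-Max nor Max-Singular-Max.
\end{enumerate}
\end{theorem}

Singular arcs are therefore globally optimal on open sets of initial states. One could still hope for a structure theorem with a longer list of arcs. The third result shows that no finite list is valid for the model with a pointing constraint.

\begin{theorem}\label{th:pulses}
Assume that $K$ is a positive constant, $u_{min}=0$ and $Tu_{max}>m_0g_0$. There is $\theta_0<\pi/2$ with the following property. For every $\theta\in(\theta_0,\pi/2)$ and every integer $N$, there are $q_0>0$ and a nonempty open set of initial states $(r_0,v_0)$ from which, for all $q\in[0,q_0]$, optimal controls exist and each of them has at least $N$ Min arcs separated by burns.
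\end{theorem}

\begin{rem}
As in the atmospheric problem of \cite[Problem 2]{LHJ}, no state constraint is imposed. The pressure term of that problem is not included here. The hypotheses of Theorem~\ref{th:steep} are to be checked on the trajectory, and its constants are not optimized. The thresholds on $\varepsilon$, $\theta$ and $q$ in the other two theorems are not explicit.
\end{rem}

Theorems~\ref{th:dense} and~\ref{th:pulses} rest on one inequality, satisfied by every trajectory, for the distance from $v$ to the velocity of steady free fall (Lemma~\ref{le:key}). It is a dissipation inequality, and deriving a turnpike property from such an inequality is a known method \cite{FKJB}. The idea that pulsed thrust can beat steady thrust comes from the study of vehicle and aircraft cruise \cite{Gilbert,Speyer}.

Section~\ref{se:pb} states the problem and its optimality conditions. Sections~\ref{se:steep}, \ref{se:dense} and~\ref{se:pulses} prove the three theorems in turn. Section~\ref{se:num} evaluates some of the formulas, and one computation is left to the Appendix.

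\section{Problem statement}\label{se:pb}
\subsection{Formulation}

Let $K$ be of class $C^1$, $q\ge0$, $0\le u_{min}<u_{max}$, $\theta\in(0,\pi]$, $m_0>m_e>0$ and $z_0>0$.

\begin{problem}\label{pb}
Minimize $\displaystyle J=\int_0^{t_f}\frac Tm\|u\|\,dt$, with $t_f$ free, subject to
\[
\begin{cases}
(r,v,m)\text{ follows \eqref{eq:dyn}},\quad (r,v,m)(0)=(r_0,v_0,m_0),\\
r(t_f)=v(t_f)=0,\quad m(t_f)>m_e,\\
u_{min}\le\|u\|\le u_{max},\quad \sca{e_z}{u}\ge\|u\|\cos\theta .
\end{cases}
\]
\end{problem}

For $q>0$ we have $J=\frac Tq\ln\frac{m_0}{m(t_f)}$, so the final mass is maximized. We write $\overline p=(p_x,p_y)$ for $p\in\R^3$, and
\[
a=\frac Tm u,\quad k=\frac{K(z)}m,\quad \nu=\frac qT,\quad V=\|v\|,\quad \hat v=\frac vV,\quad A=kV(I+\hat v\hat v^{\top}),
\]
with $\hat v=0$ if $v=0$. The matrix $A$ is the Jacobian of $v\mapsto kVv$. The angle between $v$ and $-e_z$ is denoted by $\beta$, so that $F(v)=2V\sin(\beta/2)$.

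\subsection{Optimality conditions}

Let $h(p)$ be the maximum of $\sca pd$ over the unit vectors $d$ with $d_z\ge\cos\theta$. Explicitly,
\begin{equation}\label{eq:h}
h(p)=\begin{cases}\|p\|&\text{if }p_z\ge\|p\|\cos\theta,\\ \|\overline p\|\sin\theta+p_z\cos\theta&\text{otherwise.}\end{cases}
\end{equation}
Where the maximizer $d$ is unique, it is the gradient of $h$, and $\overline d$ is a nonnegative multiple of $\overline p$.

The Maximum Principle \cite{Vinter} provides a nonzero multiplier $(p_r,p_v,p_m,p^0)$ with $p^0\le0$ and $p_m(t_f)=0$. We set
\[
\lambda=\nu mp_m-p^0,\qquad\Psi=h(p_v)-\lambda,
\]
and call $(p_r,p_v,\lambda)$ an adjoint vector. Almost everywhere, it satisfies:
\begin{enumerate}
\item (adjoint equations)
\begin{equation}\label{eq:adj}
\begin{gathered}
\dot p_r=\frac{K'}mV\sca{p_v}{v}e_z,\qquad\dot p_v=-p_r+Ap_v,\\
\dot\lambda=\nu\big(\|a\|\Psi-kV\sca{p_v}v\big),\qquad\lambda(t_f)\ge0;
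\end{gathered}
\end{equation}
\item (maximization)
\begin{equation}\label{eq:max}
\sca{p_v}{a}=\|a\|h(p_v),\qquad\|u\|=\begin{cases}u_{max}&\text{if }\Psi>0,\\u_{min}&\text{if }\Psi<0;\end{cases}
\end{equation}
\item (free final time)
\begin{equation}\label{eq:H}
\|a\|\Psi+\sca{p_r}v-\sca{p_v}{g+kVv}=0 .
\end{equation}
\end{enumerate}
By \eqref{eq:max}, $\|a\|\Psi$ is a continuous function of $(m,\Psi)$, so \eqref{eq:H} extends to all times. A \emph{singular arc} is an interval on which $\Psi=0$. Where $h$ is differentiable at $p_v$, with gradient $d$, we get
\begin{equation}\label{eq:Phi}
\frac{d}{dt}\Big(\frac\Psi m\Big)=\frac\Phi m,\qquad\Phi=\sca{\dot p_v}{d}+\nu kV\sca{p_v}v .
\end{equation}

Since $\|a\|\Psi=\sca{p_v}a-\lambda\|a\|$, the system \eqref{eq:adj} is linear, and an adjoint vector never vanishes. The pair $(p_r,p_v)$ also solves a linear system. Hence either the zeros of $p_v$ are isolated, or $(p_r,p_v)\equiv0$. In this last case, which we call \emph{degenerate}, $\lambda>0$ and the whole trajectory is a Min arc.

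\subsection{Existence}

We use the relaxation of \cite{AP,ACB}. For $u_{min}=0$, the \emph{relaxed problem} has controls $(u,\sigma)$ with $\|u\|\le\sigma\le u_{max}$ and $u_z\ge\sigma\cos\theta$, and $\sigma$ replaces $\|u\|$ in $\dot m$ and in $J$.

\begin{lem}\label{le:exist}
Assume that $u_{min}=0$, that $K$ and $1/K$ are bounded, and that $\theta=\pi$ or $\theta<\pi/2$. Every admissible relaxed trajectory satisfies
\[
V\le C,\qquad t_f\le C(1+J+z_0),
\]
where $C$ depends only on $Tu_{max},m_0,m_e,g_0$ and on bounds for $K$, $1/K$ and $\|v_0\|$. If Problem~\ref{pb} is feasible, the relaxed problem has a solution. Each solution satisfies \eqref{eq:adj}--\eqref{eq:H} with $\sigma$ in place of $\|u\|$, and $\|u\|=\sigma$ almost everywhere on $\{h(p_v)>0\}$.
\end{lem}

\begin{proof}
The speed is bounded because $\dot V\le\|a\|+g_0-kV^2$. Where $v_z>0$ we have $\dot v_z\le\|a\|-g_0$. Integrating the derivative of $\max(v_z,0)$ shows that this set has measure at most $(J+\|v_0\|)/g_0$. Hence $\int|v_z|\le z_0+C(1+J)$, and the bound on $t_f$ follows from $g_0t_f=v_z(0)+\int(a_z-kVv_z)$.

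The relaxed dynamics and cost are affine in a control that ranges over a compact convex set. Filippov's theorem \cite{Cesari} gives a minimizer under the constraint $m(t_f)\ge m_e$, and feasibility makes this constraint inactive. The maximum of $\sca{p_v}u$ for given $\sigma$ is $\sigma h(p_v)$, which gives the optimality conditions. If this maximum is positive, it cannot be reached with $\|u\|<\sigma$, since $u$ could then be scaled up.
\end{proof}

\section{Results for steep descents}\label{se:steep}

In vacuum, the derivative of the switching function changes sign at most once \cite{LHJ}. The proof of this fact does not carry over to drag. We use instead the identity \eqref{eq:H}, which forces the thrust direction to turn quickly at a low critical point of $\Psi/m$.

In this section the hypotheses of Theorem~\ref{th:steep} hold, and we may assume that the adjoint vector is not degenerate. At almost every time when $u\ne0$, the direction $d$ of $u$ is interior to the pointing cone, so $p_v=pd$ with $p=\|p_v\|>0$. We set
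\[
c=\cos\alpha=-\sca d{\hat v},\quad s=\sin\alpha,\quad b=\cos\beta,\quad M=\nu V,\quad D=kV^2 .
\]
The hypotheses become
\begin{equation}\label{eq:hyp}
b,\,d_z\ge\tfrac1{\sqrt2},\qquad c\ge\tfrac{\sqrt3}2,\qquad\|a\|s^2\le\tfrac{g_0}3,\qquad M\le\tfrac14 .
\end{equation}
From \eqref{eq:dyn}, \eqref{eq:adj} and \eqref{eq:H} we obtain
\begin{equation}\label{eq:basic}
\sca v{\dot p_v}=\|a\|\Psi-p(g_0d_z+cD),\qquad V\sca d{\dot{\hat v}}=\|a\|s^2-g_0(d_z-cb).
\end{equation}

\begin{lem}\label{le:convex}
Consider a time at which the extremal equations and \eqref{eq:hyp} hold, with $p>0$ and $V>0$. If $\Phi=0$ and $\Psi\le(1-c)p$, then $\dot\Phi\ge pg_0^2/V^2$.
\end{lem}

The proof is a computation, given in the Appendix. The next lemma supplies the bound on $\Psi$.

\begin{lem}\label{le:barrier}
Let $(t',t'')$ be a connected component of $\{\Psi>0\}$ with $0<t'<t''<t_f$. On this interval $p>0$, the control is continuous, and $\Psi\le(1-c)p$.
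\end{lem}

\begin{proof}
On $(t',t'')$ the $C^1$ curve $p_v$ stays in the cone of half-angle $\pi/4$ around $e_z$. At a zero of $p_v$ we would thus have $\dot p_v=0$, hence $p_r=0$, which is excluded. So $p>0$, the control $u=u_{max}p_v/p$ is continuous, and \eqref{eq:hyp} holds on the whole interval.

Let $\Pi=-\sca{p_v}{\hat v}-\lambda=\Psi-(1-c)p$. We have $V\dot\lambda=M(\|a\|\Psi+pcD)$, and with \eqref{eq:basic} this gives
\[
V\dot\Pi=-(1+M)\|a\|\Pi+p\left[g_0(2d_z-cb)+(1-M)cD-\|a\|s^2\Big(1+\frac{1+M}{1+c}\Big)\right].
\]
Since $4cb\le(c+b)^2\le\|d+e_z\|^2=2(1+d_z)$, we have $2d_z-cb\ge(3d_z-1)/2>0.56$. By \eqref{eq:hyp}, the subtracted term in the bracket is less than $0.56\,g_0$. The bracket is therefore positive, and $\dot\Pi\ge-C\Pi$ wherever $\Pi>0$, because $V$ is bounded below on $[t',t'']$. If $\Pi$ were positive at some time, it would stay above a positive constant until $t''$. This contradicts $\Pi\le\Psi$ and $\Psi(t'')=0$.
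\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:steep}]
On an interval as in Lemma~\ref{le:barrier}, the function $\Psi/m$ would have an interior maximum. There $\Phi=0$ and $\dot\Phi\le0$, against Lemma~\ref{le:convex}. So every component of $\{\Psi>0\}$ has $0$ or $t_f$ as an endpoint.

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence $\Phi=\dot\Phi=0$ almost everywhere on $\{\Psi=0,\ u\ne0\}$, and Lemma~\ref{le:convex} shows that this set is negligible. Thus $\|u\|=u_{min}$ almost everywhere on $\{\Psi\le0\}$.
\end{proof}

\section{Results for a dense atmosphere}\label{se:dense}
\subsection{An inequality for the consumption}

For $K>0$, the velocity of steady free fall is $v_\infty=-Ue_z$. We set
\[
w=\|v-v_\infty\|,\qquad n=\frac{v-v_\infty}{w}\quad(n=0\text{ if }w=0),
\]
\[
\mathcal E=\big(\|a\|-\sca na\big)+k\Big(\frac{U+V}2\,w-UF(v)\Big).
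\]

\begin{lem}\label{le:key}
Both terms of $\mathcal E$ are nonnegative, and the second one vanishes only if $V=U$. Along any solution of \eqref{eq:dyn}, almost everywhere,
\begin{equation}\label{eq:key}
\|a\|\ \ge\ \dot w+kUF(v)+\mathcal E-|\dot U| .
\end{equation}
\end{lem}

\begin{proof}
We have $F(v)^2=2V(V+v_z)$ and $w^2=(V-U)^2+2U(V+v_z)$. Hence $UF(v)\le\sqrt{UV}\,w\le\frac{U+V}2w$, and the last inequality is strict if $V\ne U$. Next, expanding both sides gives the classical identity
\begin{equation}\label{eq:mono}
\big\langle\|v\|v-\|v'\|v',\,v-v'\big\rangle=\frac{\|v\|+\|v'\|}2\Big(\|v-v'\|^2+(\|v\|-\|v'\|)^2\Big).
\end{equation}
Since $g=-kUv_\infty$, the choice $v'=v_\infty$ yields $\sca n{g+kVv}\ge k\frac{U+V}2w$. Finally, almost everywhere,
\begin{equation}\label{eq:wdot}
\dot w=\sca na-\sca n{g+kVv}+n_z\dot U ,
\end{equation}
and \eqref{eq:key} follows.
\end{proof}

For the rest of the section the hypotheses of Theorem~\ref{th:dense} hold. As $L$ is continuous, it is enough to argue along a sequence $\varepsilon\to0$ on which $(R_0,v_0)$ converges. Admissible trajectories have $J=O(1/\varepsilon)$, so Lemma~\ref{le:exist} gives
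\[
V\le C,\qquad\frac1{C\varepsilon}\le t_f\le\frac C\varepsilon,\qquad|\dot m|+|\dot k|+|\dot U|\le C\varepsilon .
\]

\begin{proof}[Proof of existence and of Theorem~\ref{th:dense}, Point 1]
We have $\frac d{dt}\sqrt m=-\frac\nu2\sqrt m\,\|a\|$ and $\sqrt m\,kU=\sqrt{g_0K}$. Multiply \eqref{eq:key} by $\frac\nu2\sqrt m$ and integrate. The terms in $\dot U$ and, after an integration by parts, in $\dot w$ contribute $O(\varepsilon)$. So every admissible trajectory satisfies
\begin{equation}\label{eq:lower}
\sqrt{m_0}-\sqrt{m(t_f)}\ge\frac{q_1}{2T}\Big(\sqrt{g_0}\,L(R_0)+\sqrt{m_e}\;\varepsilon\!\int_0^{t_f}\!\mathcal E\,dt\Big)-C\varepsilon .
\end{equation}

For the converse, choose a polygonal path that almost realizes $L(R_0)$. We use only accelerations of norm at most $2g_0$, which are admissible. First $a=g_0(e_z-\hat v)$ stops the vehicle in bounded time, which moves the first vertex by $O(\varepsilon)$ in the variable $R$. Each side, of unit direction $\xi$, is then flown from rest to rest by applying $a=g_0(e_z+\xi)$ and then $a=g_0(e_z-\xi)$. The switching time is given by the intermediate value theorem, and the second phase has bounded duration.

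In the first phase $v=V\xi$ and $\dot V=k(U+V)(U-V)$. As long as $m\ge m_e$, it follows that $|V-U|\le C(e^{-t/C}+\varepsilon)$, where $t$ is counted from the start of the side. So this phase lasts $O(1/\varepsilon)$ and $\int|V-U|=O(1)$. Since $\sqrt m\,\|a\|=\sqrt{g_0K}\,F(\xi)\,U$, the total decrease of $\sqrt m$ is
\[
\frac{q_1\sqrt{g_0}}{2T}\int\sqrt{\rho(Z)}\,F(R')\,ds+o(1).
\]
For a good enough polygon the mass therefore stays above $m_e$. The problem is feasible, and the supremum of the final masses tends to $m_*$.

By Lemma~\ref{le:exist} the relaxed problem has a solution. A degenerate adjoint vector would give $u\equiv0$. This is impossible, because a ballistic arc ending with $v=0$ is ascending, whereas $z_0>0$. Hence $h(p_v)=\|p_v\|>0$ almost everywhere, and the relaxed solution solves Problem~\ref{pb}.
\end{proof}

\subsection{Singular arcs}

By Point 1 and \eqref{eq:lower}, optimal trajectories satisfy $\varepsilon\int\mathcal E\to0$. Call a time $s$ \emph{good} if $[s-1,s+1]\subset[0,t_f]$ and
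\[
\int_{s-1}^{s+1}\mathcal E\,dt\le\Big(\varepsilon+\varepsilon\int_0^{t_f}\mathcal E\,dt\Big)^{1/2}.
\]
By Markov's inequality, the other times form a set of measure $o(1/\varepsilon)$.

Take any sequence of good times $s$. Shift them to $0$, and normalize the adjoint vectors to have norm one there. Along a subsequence, $v$, $m$, $k$ and the adjoint vectors converge uniformly on $[-1,1]$, and $a$ converges weakly. In the limit $m$, $k$, $p_r$ and $\lambda$ are constant, $\dot p_v=-p_r+Ap_v$, and the adjoint vector is not zero.

\begin{lem}\label{le:window}
The limit velocity $v^*$ is constant, of norm $U$. Set $a^*=g_0(e_z+\hat v^*)$. If $a^*=0$, then $a\to0$ in $L^1(-1,1)$. If $a^*\ne0$, then $p_v=\lambda n$ in the limit, the interval $[-\frac12,\frac12]$ is singular for small $\varepsilon$, and $a\to a^*$ uniformly on it.
\end{lem}

\begin{proof}
Both terms of $\mathcal E$ tend to $0$ in $L^1(-1,1)$. In the limit, the second one gives $V=U$, whence $g+kVv=kUwn$. The first one shows that the limit of $a$ is parallel to $n$ where $w>0$. On that set $\dot v$ is thus parallel to $n$ and orthogonal to $v$, while $\sca nv=w/2>0$. So $\dot v=0$ almost everywhere, and the weak limit of $a$ is $g+kUv^*=a^*$. If $a^*=0$, integrating \eqref{eq:wdot} gives $\int\sca na\to0$, and so $\int\|a\|\to0$.

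Suppose that $a^*\ne0$. Then $\|a\|$ tends weakly to $\sca n{a^*}=\|a^*\|$, and \eqref{eq:max} gives in the limit
\[
\|a^*\|\big(\sca{p_v}n-\lambda\big)=\frac{Tu_{max}}m\max(\|p_v\|-\lambda,0).
\]
As $0<\|a^*\|\le2g_0<Tu_{max}/m$, this forces $p_v=\lambda n$ with $\lambda\ge0$. So $p_v$ is constant, $p_r=Ap_v$, and $\lambda>0$. Along the sequence, $\dot p_v$, $\dot d$ and $\Phi$ therefore tend uniformly to $0$, and $\dot v=(\|a\|-\|a^*\|)n+o(1)$. Differentiating $\Phi$, we find
\[
\dot\Phi=\sca{\dot Ap_v}d+o(1)=\lambda k(3\kappa-\kappa^3)\big(\|a\|-\|a^*\|\big)+o(1),
\]
where $\kappa=\sca n{\hat v^*}=\sin(\beta/2)\in(0,1]$. Hence there is $c_0>0$ such that, for small $\varepsilon$, $\dot\Phi\ge c_0$ where $\Psi>0$ and $\dot\Phi\le-c_0$ where $\Psi<0$.

Suppose that $\Psi(t_0)\ne0$ with $|t_0|\le\frac12$. Move forward in time from $t_0$ if $\Psi\Phi\ge0$ there, and backward otherwise. By \eqref{eq:Phi}, $|\Psi|/m$ keeps increasing, and $|\Phi|\ge c_0/2$ after a time $\frac12$. This contradicts $\Phi\to0$. So $\Psi=0$ on $[-\frac12,\frac12]$, and $\dot\Phi=0$ then gives the uniform convergence of $a$.
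\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dense}, Point 2]
Let $f$ be the integrand in Point 2, which is bounded. By Lemma~\ref{le:window}, $\int_{s-1/2}^{s+1/2}f\to0$ uniformly over the good times $s$. Integrating in $s$ gives $\int_0^{t_f}f=o(1/\varepsilon)$.

Fix $\delta>0$. By the same lemma, for small $\varepsilon$ every good time with $F(\hat v)\ge\delta$ lies on a singular arc with $0<\|u\|<u_{max}$. At the other good times, $\|a\|\le f+\delta$. The mass burnt outside such arcs is thus at most $C\delta+o(1)$. The total mass burnt tends to $m_0-m_*$, which is positive because $F(\xi)\ge\|\overline\xi\|$ and $(X_0,Y_0)\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dense}, Point 3]
Point 2 excludes the Max-Min-Max form. Suppose that, along a sequence, $\Psi=0$ on $[t_1,t_2]$ and the throttle is maximal outside. On Max arcs $f\ge Tu_{max}/m_0-2g_0>0$, so their length is $o(1/\varepsilon)$. From now on we keep only the good times in $[t_1+1,t_2-1]$. On $[t_1,t_2]$ we have $\lambda=\|p_v\|$ and $|\dot\lambda|\le C\lambda$, hence $\lambda>0$.

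We claim that, uniformly over good times,
\begin{equation}\label{eq:snell}
\sca d{\hat v}=\sin\frac\beta2+o(1),\qquad\frac{\|\overline p_r\|}{\lambda kU}=\Sigma(\beta)+o(1),
\end{equation}
where $\Sigma(\beta)=3\cos\frac\beta2-2\cos^3\frac\beta2$. In a limit as above, $p_v=A^{-1}p_r+e^{tA}\zeta$ for some vector $\zeta$. Its norm is constant on $[-1,1]$, hence on $\R$ by analyticity. Since $A$ is positive definite, $\zeta=0$. So $\lambda>0$ and $p_r=\lambda kU(d+\sca d{\hat v}\hat v)$. If $\beta\ne0$, then $d=n$ and $\|\overline n\|=\cos\frac\beta2$, and \eqref{eq:snell} follows from $\cos\frac\beta2+\sin\frac\beta2\sin\beta=\Sigma(\beta)$. If $\beta=0$, then \eqref{eq:H} gives $p_{r_z}=0$, so $d$ is horizontal and \eqref{eq:snell} holds again.

On $[t_1,t_2]$ we have
\[
\frac d{dt}\ln\frac\lambda{\sqrt m}=\nu\Big(\frac{\|a\|}2-kV^2\sca d{\hat v}\Big).
\]
By Point 2 and \eqref{eq:snell}, the $L^1$ norm of the right-hand side tends to $0$. Moreover $\overline p_r$ is constant and $\lambda kU=\lambda\sqrt{g_0\rho/m}$. Therefore $\sqrt{\rho(\varepsilon z)}\,\Sigma(\beta)$ takes the same value at all good times, up to $o(1)$.

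The vehicle needs a time at least $\delta/(C\varepsilon)$ to descend through a layer of thickness $\delta/\varepsilon$. So there are good times with $v_z<0$ and $\varepsilon z\to Z_0$, and others with $v_z<0$ and $\varepsilon z\to0$. Since $1\le\Sigma\le\sqrt2$ on $[0,\pi/2]$, we get $\rho(0)\le2\rho(Z_0)$, a contradiction.
\end{proof}

\begin{rem}\label{re:uniform}
The function $\varphi(\beta)=2|\sin(\beta/2)|$ satisfies $\varphi+\varphi''\ge0$ in the sense of distributions, so $F$ is convex. In a uniform atmosphere the straight line thus realizes $L$, and $L(R_0)=\sqrt{2\rho\|R_0\|(\|R_0\|-Z_0)}$.
\end{rem}

\section{Specific results with a pointing constraint}\label{se:pulses}

We now prove Theorem~\ref{th:pulses}. We put a price on horizontal distance, chosen so that a short burn is profitable and a sustained one is not.

Until Section~\ref{se:stab} we take $q=0$. The units are chosen so that $g_0=K/m_0=1$. Then $v_\infty=-e_z$ and
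\[
\dot v=a-e_z-Vv,\qquad a\in\mathcal A=\{\|a\|\le\bar a,\ a_z\ge\mu\|a\|\},
\]
with $\bar a>1$ and $\mu=\cos\theta$. The set $\mathcal A$ is convex. All velocities stay in the invariant ball $\mathcal B=\{V^2\le1+\bar a\}$. We assume $\theta\ge\pi/3$, and the constants $C$ depend only on $\bar a$.

\subsection{An auxiliary problem}

\begin{lem}\label{le:pulse}
For $\theta$ close to $\pi/2$, there are $Q$ with $1\le Q<(\sin\theta)^{-1/2}$ and a compactly supported control such that the trajectory starting from $v_\infty$ satisfies $\int(Qv_x-\|a\|)\,dt>0$.
\end{lem}

\begin{proof}
Take $a=\mu\,\omega(t)(\sin\theta,0,\mu)$, with $\omega\ge0$ fixed, bounded and compactly supported. Write $v=(\mu\xi,0,-1-\mu^2\zeta)$, so that $V=1+\mu^2(\zeta+\xi^2/2)+O(\mu^4)$. As $\mu\to0$, the pair $(\xi,\zeta)$ converges, with a uniform exponential decay, to the solution of
\[
\dot\xi=\omega-\xi,\qquad\dot\zeta=-\omega-2\zeta-\xi^2/2
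\]
with zero initial value. Since $\sin\theta\int\|a\|=\int Vv_x$, we get
\[
\frac{\int\|a\|}{\int v_x}=\frac{1-\mu^2G+o(\mu^2)}{\sin\theta},\qquad G=-\frac{\int\xi(\zeta+\xi^2/2)}{\int\xi},
\]
where $G$ is computed on the limit. On the other hand, $(\sin\theta)^{-1/2}=(1-\mu^2/4+o(\mu^2))/\sin\theta$. It is therefore enough to obtain $G>1/4$. With $\phi=\zeta+\xi$, this reads
\[
I:=\int\xi\Big(\xi-\frac{\xi^2}2-\phi-\frac14\Big)dt>0,\qquad\text{where}\quad\dot\phi=\xi-\frac{\xi^2}2-2\phi .
\]
Let $\xi=0$ for $t<0$, $\xi=1$ on $[0,1]$ and $\xi=e^{1-t}$ for $t>1$. Put $\kappa=1-e^{-2}$. On $[0,1]$ we have $\phi=(1-e^{-2t})/4$, and the contribution to $I$ is $\kappa/8$. On $[1,\infty)$ we have $\int\xi(\xi-\xi^2/2)=\frac13$, and integrating the derivative of $\xi\phi$ gives $\int\xi\phi=\frac19+\frac\kappa{12}$. Altogether
\[
I=\frac\kappa{24}-\frac1{36}>0 .
\]
This inequality persists when the jump of $\xi$ at $0$ is replaced by a steep ramp. Then $\omega=\dot\xi+\xi$ has the required properties.
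\end{proof}

For each such $\theta$ we fix $Q$. For $\delta>0$, the \emph{auxiliary problem} is to minimize
\[
\mathcal J=J+Qx_0+\delta z_0^2=\int_0^{t_f}(\|a\|-Qv_x)\,dt+\delta z_0^2
\]
over the trajectories with $v(0)=v_\infty$ and $r(t_f)=v(t_f)=0$, both $r_0$ and $t_f$ being free. Since $v_\infty$ is exponentially stable, the pulse of Lemma~\ref{le:pulse} can be repeated at long intervals, with a profit bounded below each time. The vehicle can then be stopped in bounded time. Hence
\begin{equation}\label{eq:inf}
\inf\mathcal J\to-\infty\quad\text{as }\delta\to0 .
\end{equation}
We always take $\delta$ so small that $\inf\mathcal J<0$.

Set $E(v)=\frac{1+V}2w-v_x$. Since $F(v)^2=\|\overline v\|^2+(V+v_z)^2$, Lemma~\ref{le:key} shows that $E(v)>0$ for $v\ne v_\infty$, and that
\begin{equation}\label{eq:E}
\|a\|-v_x\ge\dot w+E(v).
\end{equation}
By compactness $1\le CE(v)-2v_z$ on $\mathcal B$, so $t_f\le C\int E+2z_0$. For $Q$ close to $1$ we deduce that
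\[
\mathcal J\ge\frac12\int E\,dt-C(Q-1)z_0+\delta z_0^2 .
\]
Thus $z_0$ and $t_f$ are bounded on minimizing sequences, and minimizers exist by convexity of $\mathcal A$ and of the norm. As $\mathcal J<0$, they satisfy
\begin{equation}\label{eq:P}
0<P:=2\delta z_0\le C(Q-1).
\end{equation}
A minimizer solves Problem~\ref{pb} from its own initial state, and every solution of Problem~\ref{pb} from that state is again a minimizer.

For any adjoint vector, \eqref{eq:H} at $t_f$ reads $\bar a\max(\Psi,0)=p_{v_z}$. So $0\le p_{v_z}\le h(p_v)$, whence $(\bar a-1)h(p_v)\le\bar a\lambda$ and $h(p_v)\ge\|p_v\|\sin\theta$. Consequently
\begin{equation}\label{eq:end}
\|p_v(t_f)\|\le C\lambda .
\end{equation}
The Maximum Principle for the auxiliary problem gives an adjoint vector with $p_r=\lambda(Q,0,P)$. By \eqref{eq:end} it has $\lambda\neq0$. We normalize it by $\lambda=1$ and call it the \emph{distinguished} adjoint vector.

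\subsection{Localization of the minimizers}

\begin{lem}\label{le:correct}
Consider a trajectory going from a velocity $v_1\in\mathcal B$ to $v=0$, and let $v_2\in\mathcal B$. There is a trajectory from $v_2$ to $v=0$ whose cost $J$ and displacement differ from those of the first one by at most $C\|v_1-v_2\|$.
\end{lem}

\begin{proof}
Choose $V_0>0$, depending only on $\bar a$, such that $\mathcal A$ contains the ball of center $e_z$ and radius $V_0+4V_0^2$. In the ball $\{V\le2V_0\}$ the velocity can then be moved along any segment at rate $V_0$. Moreover, $a=e_z-V_0\hat v$ stops the vehicle in bounded time from any point of $\mathcal B$.

Apply the given control from $v_2$ until the first time $s$ at which the given trajectory has $V\le V_0$. By \eqref{eq:mono}, the difference $\Delta$ of the two velocities satisfies $\frac d{dt}\|\Delta\|\le-\frac{V_0}2\|\Delta\|$ up to that time. Now insert an arc that joins the new velocity to $v(s)$, directly if $\|\Delta(s)\|\le V_0$ and through $v=0$ otherwise. It lasts at most $C\|\Delta(s)\|$. Then follow the given control to its end.
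\end{proof}

Let $A_\infty=\operatorname{diag}(1,1,2)$ be the value of $A$ at $v_\infty$.

\begin{lem}\label{le:local}
For every $\eta>0$ there is $\tau>0$ such that, for $\theta$ close to $\pi/2$ and $\delta$ small, every minimizer and each of its adjoint vectors satisfy
\[
\|v-v_\infty\|\le\eta,\qquad\|p_v-A_\infty^{-1}p_r\|\le\eta(\lambda+\|p_r\|)\qquad\text{on }[\tau,t_f-\tau].
\]
\end{lem}

\begin{proof}
Take a sequence of minimizers with $\theta\to\pi/2$ and $\delta\to0$, and times whose distances to $0$ and to $t_f$ tend to infinity. Shift these times to $0$, and extract a locally uniform limit $v:\R\to\mathcal B$, which is Lipschitz.

Given $t'<t''$, delete $[t',t'']$ from each minimizer and repair the remaining part by Lemma~\ref{le:correct}. This changes $z_0$ by a bounded amount, so by \eqref{eq:P} it changes $\delta z_0^2$ by $o(1)$. Minimality gives
\[
\int_{t'}^{t''}(\|a\|-Qv_x)\,dt\le C\|v(t')-v(t'')\|+o(1).
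\]
By \eqref{eq:E}, the limit satisfies $\int_{t'}^{t''}E(v)\le C\|v(t')-v(t'')\|$. So $E(v)$ is integrable on $\R$, and $v\to v_\infty$ at $\pm\infty$. The same inequality then gives $\int_\R E(v)=0$, that is, $v\equiv v_\infty$. This proves the first bound.

The vector $\tilde p=p_v-A_\infty^{-1}p_r$ satisfies
\[
\frac d{dt}\|\tilde p\|\ge V\|\tilde p\|-C\|v-v_\infty\|\,\|p_r\| ,
\]
and $\|\tilde p(t_f)\|\le C(\lambda+\|p_r\|)$ by \eqref{eq:end}. Integrate backward from $t_f$, using the first bound with a smaller $\eta$. The second bound follows after increasing $\tau$.
\end{proof}

We now fix a small $\eta$, depending only on $\bar a$, and the corresponding $\tau$. We choose $\theta_0$ so that for $\theta\in(\theta_0,\pi/2)$ the preceding results hold and $\mu+(Q-1)+P\le\eta$. We fix such a $\theta$. On $[\tau,t_f-\tau]$, the distinguished adjoint vector then satisfies
\begin{equation}\label{eq:near}
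v=-e_z+O(\eta),\quad p_v=e_x+O(\eta),\quad d=e_x+O(\eta),\quad\dot p_v=O(\eta).
\end{equation}

\subsection{Duration of the burns}

\begin{lem}\label{le:short}
There is $\tau'$, independent of $\delta$ and of the minimizer, such that the distinguished switching function takes a negative value on every subinterval of $[\tau,t_f-\tau]$ of length $\tau'$.
\end{lem}

\begin{proof}
The extremal equations are stable under locally uniform convergence of $(v,p_v)$ and weak convergence of $a$, because $a$ maximizes the concave function $\sca{p_v}a-\|a\|$ on the convex set $\mathcal A$. If the lemma were false, we would thus get a solution of \eqref{eq:dyn} and \eqref{eq:adj}--\eqref{eq:H} on all of $\R$ that satisfies \eqref{eq:near}, with $\lambda=1$, $p_r=(Q,0,P)$, $0\le P\le\eta$ and $\Psi\ge0$.

This solution is planar. Indeed, we have $|a_y|\le C|p_{v_y}|$ and
\[
\dot v_y=a_y-Vv_y,\qquad\dot p_{v_y}=Vp_{v_y}+\sca{\hat v}{p_v}v_y .
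\]
For solutions bounded on $\R$ this gives $\sup|v_y|\le C\sup|p_{v_y}|\le C'\eta\sup|v_y|$, so both vanish. In the same way, $a_x\ge0$ gives $v_x\ge0$. In the equation
\[
\dot p_{v_z}=V(1+\hat v_z^2)\,p_{v_z}-\big(P+|\hat v_z|\,v_x\,p_{v_x}\big)
\]
the last bracket is then nonnegative, and boundedness gives $p_{v_z}\ge0$.

After passing to a limit of translates, we may assume that $p_{v_z}$ reaches its minimum at $t=0$. If $\Psi(0)>0$, then $a=\bar ad$ near $0$, and
\[
\ddot p_v=\dot Ap_v+A\dot p_v=-\bar ae_z+O(\eta),
\]
which is impossible at a minimum of $p_{v_z}$. So $\Psi(0)=0$. This is a minimum of $\Psi$, hence $\sca{\dot p_v}d=0$ there. Together with $\dot p_{v_z}(0)=0$, it gives $\dot p_v(0)=0$.

We now work at $t=0$. Write $\hat v=(\sin\beta,0,-\cos\beta)$ and $\kappa=\sca{p_r}{\hat v}=O(\eta)$. The relations $Ap_v=p_r$ and \eqref{eq:H} become
\begin{equation}\label{eq:turn}
Vp_v=p_r-\frac\kappa2\hat v,\qquad p_{v_z}=\frac{V\kappa}2 .
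\end{equation}
They imply $\kappa\ge0$ and $(V^2-\cos\beta)\kappa=2P$.

\emph{Case 1: $\kappa=0$.} Then $P=0$ and $v_x(0)=0$. Since $\dot v_x=a_x-Vv_x$ with $v_x\ge0$ and $d_x>0$, we get $a=0$ on $(-\infty,0)$. There $\dot w\le-w/2$ and $w$ is bounded, so $v(0)=v_\infty$. Thus $p_v=Qe_x$ and $\Psi(0)=Q\sin\theta-1<0$, a contradiction.

\emph{Case 2: $\kappa>0$.} As $\kappa$ is small, $V^2\ge\cos\beta+3P$. Write $d=(\cos\chi,0,\sin\chi)$, where $\cos\chi\le\sin\theta$ and $\chi=O(\eta)$. Since $\sca{p_v}d=1$, \eqref{eq:turn} gives
\[
V=Q\Big\langle e_x-\frac{\sin\beta}2\hat v,d\Big\rangle+P\Big\langle e_z+\frac{\cos\beta}2\hat v,d\Big\rangle\le Q\,\frac{\cos\chi+\cos\beta\cos(\beta-\chi)}2+P .
\]
The last fraction equals
\[
\sqrt{\cos\beta\cos\chi}+\frac12\big(\sqrt{\cos\beta}-\sqrt{\cos\chi}\big)^2-\frac{\cos\beta}2\big(1-\cos(\beta-\chi)\big).
\]
The second term is $O(\eta^2)(\beta-\chi)^2$, so it is dominated by the third. Hence
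\[
V\le Q\sqrt{\sin\theta}\sqrt{\cos\beta}+P<\sqrt{\cos\beta}+P .
\]
This gives $V^2<\cos\beta+3P$, again a contradiction.
\end{proof}

\subsection{Number of arcs}\label{se:stab}

One more lemma is needed to perturb the Min arcs.

\begin{lem}\label{le:ballistic}
If $\lambda>0$, then $\Psi$ cannot vanish identically on an interval where $a=0$ and $\overline v\ne0$.
\end{lem}

\begin{proof}
By \eqref{eq:h}, on such an interval we would have
\begin{equation}\label{eq:poly}
\big(\|p_v\|^2-\lambda^2\big)\big(\|\overline p_v\|^2\sin^2\theta-(\lambda-p_{v_z}\cos\theta)^2\big)=0 .
\end{equation}
Continue $(v,p_v)$ backward in time with $a=0$. The solution is analytic because $\overline v\ne0$, so \eqref{eq:poly} remains true. Since $\frac d{dt}\|\overline v\|\le-\|\overline v\|^2$, the velocity blows up at a finite time $t_b$ in the past. As $|\dot V|\le1+V^2$, the speed is not integrable near $t_b$. For $t_b<t<s$, the adjoint equation gives
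\[
\|p_v(t)\|\le\|p_v(s)\|\,e^{-\int_t^sV}+\|p_r\|(s-t).
\]
Letting $t\to t_b$ and then $s\to t_b$, we find that $p_v\to0$. Then \eqref{eq:poly} gives $\lambda=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pulses}]
By \eqref{eq:inf} and \eqref{eq:E}, $\int\|a\|\to\infty$ as $\delta\to0$, uniformly over the minimizers. Cut $[\tau,t_f-\tau]$ into pieces of length $\tau'$ and a shorter remainder. The number of pieces on which $a\not\equiv0$ tends to infinity, and each piece contains a Min arc by Lemma~\ref{le:short}. We can thus fix $\delta$ such that every minimizer has $N+1$ Min arcs in $[\tau,t_f-\tau]$, separated by burns. The quantity $v_x\exp\int V$ is constant on these arcs and increases strictly across each burn. So $\overline v\ne0$ on at least $N$ of them, which we call \emph{marked}. Let $r_*$ be the initial position of one minimizer and $J_*$ its cost $J$.

Consider now any sequence of data $(r_0,v_0,q)\to(r_*,v_\infty,0)$. The acceleration $a(t)$ of that minimizer remains admissible, because $m\le m_0$, and it leaves a final error $o(1)$. As $e_z$ is interior to $\mathcal A$, this error can be removed in time $o(1)$ by following a cubic arc. So these problems are eventually feasible, with value at most $J_*+o(1)$. By Lemma~\ref{le:exist} they have relaxed solutions, of bounded duration.

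Choose any such solutions. Along a subsequence, the states and the normalized adjoint vectors converge uniformly and the controls converge weakly. The limit trajectory has $J\le J_*$. It therefore solves Problem~\ref{pb} for $(r_*,v_\infty,0)$ and is a minimizer of $\mathcal J$. The limit of the adjoint vectors is one of its adjoint vectors, though possibly not the distinguished one.

We claim that this limit has $\lambda>0$. Otherwise $p_r\ne0$ by \eqref{eq:end}, and we may take $\|p_r\|=1$. On a marked arc, \eqref{eq:H} and Lemma~\ref{le:local} give $p_{r_z}=O(\eta)$. Then $p_v$ is within $O(\eta)$ of a horizontal unit vector, and $\Psi=h(p_v)>0$. This is impossible on a Min arc.

Far enough along the subsequence we thus have $\lambda>0$ at all times, so $h(p_v)\ge\lambda>0$ wherever $\sigma>0$. By Lemma~\ref{le:exist}, $\|u\|=\sigma$ almost everywhere. By Lemma~\ref{le:ballistic}, each marked arc of the limit contains a compact interval on which $\Psi<0$. By uniform convergence, the perturbed controls vanish on these $N$ intervals. By weak convergence, they do not vanish identically between two of them.

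The sequence was arbitrary. Hence, for all data near $(r_*,v_\infty,0)$, every relaxed solution is admissible for Problem~\ref{pb} and has $N$ Min arcs separated by burns. The two problems then have the same solutions, which proves the theorem.
\end{proof}

\section{Numerical values}\label{se:num}

The figures below are evaluations of the formulas above, not simulations.

In Theorem~\ref{th:steep}, an exhaust speed $T/q$ of $3000$~m/s allows flight speeds up to $750$~m/s. The angle of attack may reach $30^\circ$ at a thrust-to-weight ratio of $4/3$, $24^\circ$ at a ratio of $2$, and $19^\circ$ at a ratio of $3$.

For Theorem~\ref{th:dense}, take the same exhaust speed, $g_0=9.81$~m/s$^2$, and a uniform atmosphere in which the initial terminal speed is $100$~m/s. Let the target lie $10$~km below the vehicle and $2$~km to the side. By Remark~\ref{re:uniform}, the straight glide uses a thrust of $0.20$ times the weight and burns $6.5\%$ of the initial mass. The final braking is not counted, as it is of lower order in $\varepsilon$. For a density that is exponential over the flight, with a scale height of $8.5$~km, the density condition of Point 3 holds for starting altitudes above $5.9$~km.

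\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{le:convex}]
Set $\Gamma=1+c^2-Mc$ and $Y=-\sca v{\dot d}$. By \eqref{eq:adj} and \eqref{eq:Phi},
\[
\Phi=\dot p-kVMcp=-\sca{p_r}d+kVp\,\Gamma .
\]
When $\Phi=0$ we have $\dot p=kVMcp$, and so $\sca v{\dot p_v}=-p(Mc^2D+Y)$. Comparing with \eqref{eq:basic},
\[
Y=g_0d_z+c(1-Mc)D-\|a\|\frac\Psi p\ \ge\ \frac{g_0}2+\frac{2D}3 .
\]
Here we used \eqref{eq:hyp} and $\|a\|\Psi/p\le\|a\|s^2/(1+c)\le0.18\,g_0$. Since $\dot d\perp d$, we also have $Y\le Vs\|\dot d\|$. In particular $s\ne0$. From $s^2\le\frac14$ and $g_0/s^2\ge3\|a\|$ we get
\begin{equation}\label{eq:fast}
V^2\|\dot d\|^2\ge g_0^2+2\|a\|D+\frac{16}9D^2 .
\end{equation}

To differentiate $\Phi$ we use
\begin{align*}
-\sca{\dot p_r}d&=\frac{K'}mV^2pc\,d_z, & -\sca{p_r}{\dot d}&=p\big(\|\dot d\|^2-kcY\big),\\
\frac{d(kV)}{dt}&=-\frac{K'}mV^2b+k\dot V+kM\|a\|, & \dot V&=-\|a\|c+g_0b-D,\\
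V\dot c&=Y-\|a\|s^2+g_0(d_z-cb), & V\dot\Gamma&=(2c-M)V\dot c-Mc\dot V .
\end{align*}
Collecting the terms gives
\[
\frac{V^2}p\dot\Phi=V^2\|\dot d\|^2+(c-M)DY-\frac{K'}mV^4(\Gamma b-c\,d_z)+D\big(b_1\|a\|+b_2g_0+b_3D\big),
\]
where, by \eqref{eq:hyp},
\begin{align*}
b_1&=c^3-3c+2M(1+c^2)-M^2c\ \ge-2,\\
b_2&=(s^2-Mc)b+(2c-M)d_z\ \ge0,\\
b_3&=-\Gamma+Mc(1+\Gamma)\ \ge-2 .
\end{align*}
We have $\Gamma\ge\frac74c$, so $\Gamma b\ge c\,d_z$ and the term in $K'$ is nonnegative. Moreover $(c-M)DY\ge D^2/3$. With \eqref{eq:fast}, we conclude that
\[
\frac{V^2}p\dot\Phi\ge g_0^2+\Big(\frac{16}9+\frac13-2\Big)D^2\ge g_0^2 .\qedhere
\]
\end{proof}

\end{document}
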